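\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\cP}{\mathcal P}

\title{\bf Optimal worst-case stratification of unions of\\
Latin hypercube slices with arbitrary run sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A midpoint Latin hypercube design can be built from Latin hypercube slices of any
prescribed sizes. We ask how evenly several prescribed unions of the slices can be
spread at once, when every slice must be exactly a Latin hypercube and the number
and sizes of the slices are unrestricted. We determine the best worst-case
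one-dimensional discrepancy, measured in runs, for every pattern of unions. It is
$2^{m-2}$ for $m$ arbitrary unions, $m/2$ for $m$ nested unions, and $s/2$ for $s$
disjoint groups together with the whole design. If the groups must also be Latin
hypercubes, the discrepancy of the whole $n$-run design can be forced above every
fixed power of $\log n$. In the positive direction, any two partitions of the runs
can be made to consist of Latin hypercubes simultaneously, provided nothing else is
required.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A Latin hypercube design with $n$ runs places, in every column, one entry in each
interval $((j-1)/n,j/n]$, $j=1,\ldots,n$. It is a midpoint design if the entries are
the centres of these intervals. \citet{McKay} introduced Latin hypercubes for computer
experiments, and \citet{Stein} quantified the variance that they remove.
\citet{Qian12} constructed Latin hypercube designs that split into equally large
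Latin hypercubes, called slices.

\citet{Xu} removed the restriction on the sizes. Their Theorem~1, which we call the
\emph{slicing theorem}, states the following. For any positive integers
$n_1,\ldots,n_t$ with sum $n$, the points $1/(2n),3/(2n),\ldots,(2n-1)/(2n)$ can be
partitioned into $t$ sets, the $l$th of which has exactly one point in each interval
$((j-1)/n_l,j/n_l]$, $j=1,\ldots,n_l$. \citet{Zhang} gave a variant of the
construction and optimized its space-filling properties.

The slicing theorem controls one union of slices, the whole design. Experimenters
often need more. Multi-fidelity experiments use nested unions \citep{Qian09},
multi-layer designs collect the slices into groups \citep{Xie}, and with several
qualitative factors every level of every factor is a union of cells
\citep{Deng,Zhou}. These constructions impose equality or divisibility conditions on
the run sizes. The runs that survive the failure of a computer, a scenario simulated
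by \citet{Xu}, also form a union of slices.

Classical results give some limits, because a single run is a Latin hypercube. The
first $1,2,\ldots,18$ terms of a sequence cannot all be Latin hypercubes
\citep{BG}. Among $m$ nested unions, one may be forced to deviate from uniformity by
order $\log m$ runs \citep{Schmidt}. Among $m$ arbitrary unions, Hadamard matrices
force a deviation of order $m^{1/2}$ \citep[see][]{Spencer}. We know of no published
lower bounds of larger order that use slices of other sizes.

In this paper we show that, with exactly Latin slices of arbitrary number and sizes,
the correct values are $m/2$ and $2^{m-2}$. More generally, we find every guarantee
that is possible for any given pattern of unions. The optimal method is the simplest
one: collect the slices that lie in the same unions, and apply the slicing theorem to
each collection separately. Coordinating the collections cannot improve the
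worst-case bound for even one union, whatever finite bounds are accepted for the
others. We also show that the forced deviation can outgrow every power of $\log n$
when groups of slices must be Latin as well, and that two arbitrary slicings can
always be made Latin together.

Section~\ref{sec:con} presents the construction and the matching lower bound.
Section~\ref{sec:n} treats the dependence on the total run size.
Section~\ref{sec:two} deals with two slicings, and Section~\ref{sec:conc} lists open
questions. The appendix contains the proofs.

\section{Construction and its optimality}
\label{sec:con}

All our requirements concern one column at a time, so we consider a single column
$x\in(0,1]^n$. Our lower bounds apply to each column of a design, and our
constructions can be repeated for any number of columns. For a set $A$ of runs and
$u\in[0,1]$, let
\[
D_A(u)=|\{i\in A:x_i\le u\}|-|A|\,u,\qquad
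\Delta(A)=\sup_{0\le u\le1}|D_A(u)|.
\]
We call $\Delta(A)$ the \emph{discrepancy} of $A$. By Koksma's inequality
\citep{KN}, $\Delta(A)/|A|$ is the worst-case error of the mean over $A$ in
integrating a function of total variation one. We call $A$ \emph{Latin} if its
entries form a one-dimensional Latin hypercube, that is, if $D_A$ vanishes at all
multiples of $1/|A|$. A Latin set has $\Delta(A)\le1$, and a midpoint design has
$\Delta(A)=1/2$.

Let the runs be partitioned into slices $S_1,\ldots,S_t$, and let $F_1,\ldots,F_m$ be
unions of slices. The whole design may be one of them. The \emph{pattern} of $S_l$ is
the vector $v^{(l)}\in\{0,1\}^m$ whose $k$th coordinate is one when
$S_l\subseteq F_k$. Suppose that all patterns belong to a given nonempty set
$\cP\subseteq\{0,1\}^m$, and put
\[
a_k=|\{v\in\cP:v_k=1\}|,\qquad k=1,\ldots,m.
\]
A column with Latin slices is obtained in three steps.

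\begin{itemize}
\item[Step 1:] Put two slices in the same class when they have the same pattern.
\item[Step 2:] Apply the slicing theorem to each class separately, so that the class
is a midpoint design and its slices are Latin.
\item[Step 3:] Permute the entries within each slice at random and stack the slices.
\end{itemize}

The union $F_k$ consists of at most $a_k$ classes, and $D_A$ is additive over disjoint
sets. Hence
\begin{equation}\label{eq:upper}
\Delta(F_k)\le a_k/2,\qquad k=1,\ldots,m.
\end{equation}

\begin{example}
Take four slices of sizes $2,3,1,3$, with $F_1=S_1\cup S_2\cup S_3$ and
$F_2=S_3\cup S_4$. The classes are $S_1\cup S_2$, $S_3$ and $S_4$, so $a_1=a_2=2$.
Step~2 may give the slices the entries $\{3/10,7/10\}$, $\{1/10,1/2,9/10\}$,
$\{1/2\}$ and $\{1/6,1/2,5/6\}$. Then $D_{F_1}(1/2)=D_{F_2}(1/2)=1$, and
\eqref{eq:upper} holds with equality.
\end{example}

The steps make no attempt to cancel the error of one class against that of another.
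The next proposition gives run sizes for which almost no cancellation is possible.

\begin{proposition}\label{pro:main}
Let $R\ge1$ and $M\ge2$ be integers. Take $t=R|\cP|$ slices of sizes $|S_l|=M^l$,
$l=1,\ldots,t$, whose patterns run through $\cP$ cyclically. Put $\eta=3t/M$. Every
column in which all slices are Latin satisfies
\[
\Delta(F_k)\ \ge\ \frac{a_k}{2}-\eta-\frac{2^{m+1}a_k}{R}\,(\Delta^*+\eta),
\qquad k=1,\ldots,m,
\]
where $\Delta^*=\max_j\Delta(F_j)$.
\end{proposition}

Call $(c_1,\ldots,c_m)\in\mathbb R^m$ \emph{attainable} for $\cP$ if, for every number
of slices, all slice sizes and every assignment of patterns from $\cP$, some column
has all slices Latin and $\Delta(F_k)\le c_k$ for all $k$. Our main result identifies
the attainable vectors.

\begin{theorem}\label{the:main}
For every nonempty $\cP\subseteq\{0,1\}^m$, a vector $(c_1,\ldots,c_m)$ is attainable
if and only if $c_k\ge a_k/2$ for all $k$.
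\end{theorem}

\begin{corollary}\label{cor:cases}
Suppose that all slices must be Latin and that their number and sizes are arbitrary.
\begin{itemize}
\item[(i)] The smallest discrepancy bound that can be guaranteed simultaneously for
any $m$ prescribed unions is $2^{m-2}$.
\item[(ii)] For nested unions $F_1\subseteq\cdots\subseteq F_m$, the smallest
simultaneous bounds are $\Delta(F_k)\le k/2$, $k=1,\ldots,m$.
\item[(iii)] Let the slices be divided into $s$ groups, and require every group to
have discrepancy at most $C$, for a fixed $C\ge1/2$. The smallest bound that can be
guaranteed for the whole design is $s/2$, regardless of $C$. In particular, for each
$s\ge3$ there are run sizes for which the slices, the groups and the whole design
cannot all be Latin.
\item[(iv)] Let the slices be assigned in advance to $s\ge2$ computers. The smallest
bound that can be guaranteed for the surviving runs, whichever single computer fails,
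is $(s-1)/2$.
\end{itemize}
\end{corollary}

\begin{remark}
For $m=1$ the value in (i) is $1/2$, which is the slicing theorem itself. Each further
union doubles it. The exponential growth is already present with $t=2^{3m+1}$ slices:
Proposition~\ref{pro:main} with $\cP=\{0,1\}^m$, $R=2^{2m+1}$ and $M=3t$ gives
$\Delta^*\ge 2^m/6-1$. Thus $O(\log t)$ unions of $t$ slices can force a discrepancy
of order $t^{1/3}$.
\end{remark}

\begin{remark}
The proof zooms in on the column, one slice at a time. Within one bin of $S_l$, the
function $D_{S_l}$ sweeps out an interval of length one that contains zero. The
smaller slices hardly change there, and the larger slices contribute nothing at their
common bin boundaries. The designer is therefore playing a vector balancing game, in
which the designer offers an interval and an opponent chooses a point of it. The
principle that such a game cannot be kept in a smaller convex set than by treating
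each direction separately goes back to the balancing games of \citet{Lagarias} and
\citet{Barany}. We prove the quantitative form that we need directly.
\end{remark}

\begin{remark}\label{rem:exact}
The lower bound needs the slices to be exactly Latin. In the setting of (iii), carry
out Steps 1--3 and then apply the slicing theorem to the $s$ group sizes. Move each
entry to the point that this second application allots to the same bin of the same
group. The groups stay Latin and the whole design becomes a midpoint design. An entry
of a slice $S$ moves by less than $1/|S|$, so $\Delta(S)\le2$. Tolerating one more run
of discrepancy in the slices thus lowers the bound for the whole design from $s/2$ to
$1/2$.
\end{remark}

\section{Dependence on the total run size}
\label{sec:n}

The designs in Proposition~\ref{pro:main} are very large, and the discrepancy forced
in them is at most logarithmic in $n$. Multi-layer sliced designs require the groups
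to be Latin as well. Under this requirement a different example, with only two slices
in each group, gives much faster growth.

\begin{theorem}\label{the:n}
Let $J\ge1$, $s=2^J-1$ and $M=(J+1)2^{\lceil J/2\rceil+3}$. For each nonzero
$y\in\{0,1\}^J$, take a group of
\[
b_y=2+\sum_{j=1}^J y_jM^j
\]
runs, divided into two slices of sizes $b_y-1$ and $1$. In every column in which all
slices and all groups are Latin, the whole design has discrepancy at least
$s^{1/2}/8$. For all sufficiently large $J$ this exceeds $2^{0.7\sqrt{\log_2 n}}$,
where $n$ is the total run size.
\end{theorem}

Such columns exist, by Steps 1--3 of Section~\ref{sec:con}. The bound exceeds every
fixed power of $\log n$ as $J$ grows, although any two of the three layers (slices,
groups, whole design) can be made Latin by the slicing theorem.

\section{Two slicings}
\label{sec:two}

The last observation is a special case of a general fact. Two partitions of the runs
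can always be made Latin together, even if neither refines the other. They may
represent two qualitative factors with arbitrary cell counts, or one qualitative
factor and an allocation to computers. We call the parts of both partitions slices,
and we impose nothing on their intersections or on the whole design.

\begin{itemize}
\item[Step 1:] Draw $x_1,\ldots,x_n$ independently and uniformly from $(0,1)$.
\item[Step 2:] In every slice of both partitions, sort the runs by their entries. Pair
the first with the second, the third with the fourth, and so on.
\item[Step 3:] The pairs form two matchings on the runs, whose union consists of paths
and even cycles. On each component, choose with equal probability one of the two ways
to give signs to the runs so that paired runs have opposite signs.
\item[Step 4:] Replace $x_i$ by $x_i/2$ if run $i$ has sign $+$, and by $1-x_i/2$
otherwise.
\item[Step 5:] Repeat Steps 2--4 until $r$ rounds have been performed.
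\end{itemize}

\begin{example}
Let the partitions be $\{1,2,3\},\{4,5\}$ and $\{1,4\},\{2,3,5\}$, and start from
$x=(0.1,0.3,0.8,0.2,0.4)$. The pairs are $\{1,2\}$, $\{4,5\}$, $\{1,4\}$ and
$\{2,5\}$. The signs $(+,-,+,-,+)$ give $x=(0.05,0.85,0.4,0.9,0.2)$, in which all
four slices are Latin.
\end{example}

\begin{theorem}\label{the:two}
For any two partitions of $n$ runs, all slices of both are Latin after $r$ rounds with
probability at least $1-n^{3/2}2^{-r}$. In particular, a column with this property
always exists.
\end{theorem}

\begin{remark}
Step~4 is a continuous form of a known method for turning balanced signs into a
balanced ordering, associated with Chobanyan and used by \citet{HS}; see also
\citet{Lu}. That method normally gives an approximate bound. Here the result is exact,
because the errors at bin boundaries are integers whose expected absolute values are
halved in each round. When all slices have the same size, the existence statement is
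K\H{o}nig's theorem that a regular bipartite multigraph splits into perfect matchings.
\end{remark}

\begin{remark}
By Corollary~\ref{cor:cases}(iii), Theorem~\ref{the:two} does not extend to three
partitions, even when the third consists of the whole design alone. If one of the two
partitions has $s$ slices, the whole design automatically has discrepancy at most $s$,
and no bound below $s/2$ holds for all run sizes.
\end{remark}

\section{Conclusion}
\label{sec:conc}

With exactly Latin slices of arbitrary number and sizes, applying the construction of
\citet{Xu} to each class of slices gives the best possible worst-case discrepancy for
all prescribed unions at once. The existence of Latin slices extends to two crossing
partitions, but not to three layers.

Our lower bounds use very unequal run sizes, and we have not determined the optimal
bounds for slices of comparable sizes. We also do not know whether the growth rate in
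Theorem~\ref{the:n} is the largest possible, or where between $s/2$ and $s$ the optimal
bound for the whole design lies when the two partitions cross.

\appendix
\section*{Appendix 1}
\subsection*{Proofs}

Write
\[
D(u)=(D_{F_1}(u),\ldots,D_{F_m}(u))=\sum_{l=1}^t D_{S_l}(u)\,v^{(l)} .
\]

\begin{lemma}\label{lem:game}
In the setting of Proposition~\ref{pro:main}, fix a column in which all slices are
Latin. There are finite sets
$\{0\}=Z_0\subseteq Z_1\subseteq\cdots\subseteq Z_t\subset\mathbb R^m$ with the
following properties.
\begin{itemize}
\item[(a)] For every $l=1,\ldots,t$ and $z\in Z_{l-1}$, there is $\theta\in[0,1]$ such
that $z-\theta v^{(l)}$ and $z+(1-\theta)v^{(l)}$ both belong to $Z_l$.
\item[(b)] Every $z\in Z_t$ satisfies $|z_k|\le\Delta(F_k)+\eta$ for all $k$.
\end{itemize}
\end{lemma}

\begin{proof}
For $l=1,\ldots,t+1$, a \emph{clear interval of level $l$} is an interval
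$(u,u+M^{-l}]\subseteq(0,1]$, with $u$ a multiple of $M^{-l}$, that contains no entry
of $S_1,\ldots,S_{l-1}$. We construct $Z_l$ by induction so that every $z\in Z_l$ has
a witness, by which we mean a clear interval of level $l+1$ whose left endpoint $u$
satisfies
\begin{equation}\label{eq:witness}
\|z-D(u)\|_\infty\le 3l/M .
\end{equation}
For $l=t$ this gives (b). For $l=0$ the interval $(0,1/M]$ is a witness for $z=0$.

Let $1\le l\le t$, and let $z\in Z_{l-1}$ have the witness $I=(u,u+M^{-l}]$. Divide $I$
into the intervals $I_c=(u_c,u_c+M^{-l-1}]$, where $u_c=u+cM^{-l-1}$ and
$c=0,\ldots,M-1$. Because $S_l$ is Latin, $I$ contains exactly one of its entries, say
in $I_h$. Every $I_c$ with $c\ne h$ is clear of level $l+1$.

We compare $D(u_c)$ with $D(u)$ slice by slice. For $j>l$, both $u$ and $u_c$ are
multiples of $M^{-j}$, so $D_{S_j}$ vanishes at both. For $j<l$, the slice $S_j$ has no
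entry in $I$, so $|D_{S_j}(u_c)-D_{S_j}(u)|\le M^{j-l}$. These bounds sum to at most
$1/(M-1)\le2/M$. Finally,
\[
D_{S_l}(u_c)-D_{S_l}(u)=g(c),\qquad
g(c)=\begin{cases}-c/M,&c<h,\\ 1-c/M,&c>h.\end{cases}
\]
Therefore
\begin{equation}\label{eq:step}
\|D(u_c)-D(u)-g(c)v^{(l)}\|_\infty\le 2/M,\qquad c\ne h.
\end{equation}

Put $\theta=h/M$. Each of the numbers $-\theta$, $0$ and $1-\theta$ is within $1/M$ of
$g(c)$ for some $c\ne h$. For $-\theta$ and $0$, take $c=h-1$ and $c=0$ respectively if
$h\ge1$, and take $c=M-1$ if $h=0$. For $1-\theta$, take $c=h+1$ if $h\le M-2$, and
$c=0$ if $h=M-1$. By \eqref{eq:step} and the induction hypothesis, each of
\[
z-\theta v^{(l)},\qquad z,\qquad z+(1-\theta)v^{(l)}
\]
then has a witness $I_c$ satisfying \eqref{eq:witness}. Let $Z_l$ consist of these
three points for all $z\in Z_{l-1}$. Then $Z_{l-1}\subseteq Z_l$ and (a) holds.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:main}]
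Fix $k$ and take the sets of Lemma~\ref{lem:game}. Let $w=(1,2,4,\ldots,2^{m-1})$ and
\[
\Gamma=\{w\cdot v: v\in\cP,\ v_k=1\}.
\]
Binary expansions are unique, so $\Gamma$ consists of $a_k$ distinct integers between
$1$ and $2^m-1$. For real $\lambda$ define
\[
H_l(\lambda)=\max_{z\in Z_l}\,(w\cdot z-\lambda z_k).
\]
Then $0=H_0\le H_1\le\cdots\le H_t$, and Lemma~\ref{lem:game}(b) gives
\begin{equation}\label{eq:height}
H_t(\lambda)\le 2^{m+1}(\Delta^*+\eta),\qquad\lambda\in\Gamma .
\end{equation}
Each $H_l$ is a maximum of affine functions whose slopes are at most
$\Delta(F_k)+\eta$ in absolute value. It is therefore convex, and Lipschitz with that
constant. Its second differences at $\lambda=1,\ldots,2^m-1$ are nonnegative, and they
sum to $\{H_l(2^m)-H_l(2^m-1)\}-\{H_l(1)-H_l(0)\}$. Hence
\begin{equation}\label{eq:total}
\sum_{\lambda\in\Gamma}\{H_l(\lambda-1)+H_l(\lambda+1)-2H_l(\lambda)\}
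\le 2\{\Delta(F_k)+\eta\}.
\end{equation}

Now take $l$ with $v^{(l)}_k=1$, and put $\lambda=w\cdot v^{(l)}$. Let $z\in Z_{l-1}$
attain $H_{l-1}(\lambda)$, and let $z^-=z-\theta v^{(l)}$ and
$z^+=z+(1-\theta)v^{(l)}$ be the points of $Z_l$ given by Lemma~\ref{lem:game}(a).
Since $w\cdot v^{(l)}-\lambda v^{(l)}_k=0$, we have
$w\cdot z^\pm-\lambda z^\pm_k=H_{l-1}(\lambda)$. Consequently,
\[
H_l(\lambda-1)\ge H_{l-1}(\lambda)+z^+_k,\qquad
H_l(\lambda+1)\ge H_{l-1}(\lambda)-z^-_k .
\]
Because $z^+_k-z^-_k=1$, adding these gives
\begin{equation}\label{eq:kink}
H_l(\lambda-1)+H_l(\lambda+1)\ge 2H_{l-1}(\lambda)+1 .
\end{equation}

Write $G_r=H_{r|\cP|}$ for $r=0,\ldots,R$. For $r\ge1$, every pattern occurs among the
slices $l$ with $(r-1)|\cP|<l\le r|\cP|$, and for these $l$ we have
$G_{r-1}\le H_{l-1}\le H_l\le G_r$. Thus \eqref{eq:kink} implies, for all
$\lambda\in\Gamma$,
\[
G_r(\lambda-1)+G_r(\lambda+1)-2G_r(\lambda)\ge 1-2\{G_r(\lambda)-G_{r-1}(\lambda)\}.
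\]
Sum over $\lambda\in\Gamma$, apply \eqref{eq:total}, and average over $r=1,\ldots,R$.
The right side telescopes, and with \eqref{eq:height} we obtain
\[
2\{\Delta(F_k)+\eta\}\ \ge\ a_k-\frac2R\sum_{\lambda\in\Gamma}H_t(\lambda)
\ \ge\ a_k-\frac{2^{m+2}a_k}{R}(\Delta^*+\eta).
\]
Dividing by two proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:main}]
Sufficiency is \eqref{eq:upper}. Conversely, let $(c_1,\ldots,c_m)$ be attainable and
put $c^*=\max_jc_j$. For all $R$ and $M$, Proposition~\ref{pro:main} gives
\[
c_k\ge \frac{a_k}2-\eta-\frac{2^{m+1}a_k}{R}(c^*+\eta),\qquad \eta=\frac{3R|\cP|}{M}.
\]
Letting first $M$ and then $R$ tend to infinity yields $c_k\ge a_k/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cases}]
We apply Theorem~\ref{the:main}, writing $e_i$ for the $i$th unit vector. For (i), take
$\cP=\{0,1\}^m$, so that $a_k=2^{m-1}$. For (ii), the possible patterns are $0$ and
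$e_i+\cdots+e_m$, $i=1,\ldots,m$, so that $a_k=k$. For (iii), let $F_1,\ldots,F_s$ be
the groups and $F_{s+1}$ the whole design. The patterns are $e_i+e_{s+1}$,
$i=1,\ldots,s$, so that $a_1=\cdots=a_s=1$ and $a_{s+1}=s$. If all three layers could
always be made Latin, then $(1,\ldots,1)$ would be attainable, which fails for $s\ge3$.
For (iv), let $F_k$ consist of the runs not assigned to computer $k$. The patterns are
$(1,\ldots,1)-e_i$, $i=1,\ldots,s$, so that $a_k=s-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:n}]
A Latin set $A$ has between $\lfloor|A|u\rfloor$ and $\lceil|A|u\rceil$ entries in
$(0,u]$. Hence, for $\rho\ge0$ and with all congruences taken modulo one,
\begin{equation}\label{eq:phase}
|A|u\equiv\rho\ \Longrightarrow\ D_A(u)\ge-\rho,\qquad
|A|u\equiv-\rho\ \Longrightarrow\ D_A(u)\le\rho .
\end{equation}
Let $A_y$ be the group indexed by $y$. Put $\sigma_y=1$ if the entry of its one-run
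slice is at most $1/2$, and $\sigma_y=-1$ otherwise.

For $z\in\{0,1\}^J$, let $\epsilon_y\in\{0,1\}$ be the parity of $y\cdot z$, and let
$W=\sum_y\epsilon_y\sigma_y$. If $z$ is uniformly random, the $s$ variables
$\epsilon_y$ are pairwise independent fair bits, so $W$ has variance $s/4$. We can
therefore fix $z$ with $|W|\ge s^{1/2}/2$.

Put $\tau=\frac12\sum_{l=1}^J z_lM^{-l}$, so that $0\le2\tau\le1/(M-1)$. Then
\[
b_y\tau=2\tau+\frac12\sum_{j,l}y_jz_lM^{j-l}.
\]
The terms with $j>l$ contribute an integer because $M$ is even. Those with $j=l$
contribute $\epsilon_y/2$ modulo one. Those with $j<l$ contribute between $0$ and
$(J-1)/\{2(M-1)\}$. Thus
\[
b_y\tau\equiv\epsilon_y/2+\rho_y,\qquad
\tau\le\rho_y\le\frac{J+1}{2(M-1)}\le\frac{J+1}{M}\le\frac1{8s^{1/2}} .
\]
We claim that
\begin{equation}\label{eq:claim}
D_{A_y}(1/2+\tau)\ge\epsilon_y\sigma_y/2-\rho_y,\qquad
D_{A_y}(1/2-\tau)\le\epsilon_y\sigma_y/2+\rho_y .
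\end{equation}

Let $u=1/2+\tau$. As $b_y$ is even, $b_yu\equiv\epsilon_y/2+\rho_y$. Applying
\eqref{eq:phase} to $A_y$ gives the first inequality unless $\epsilon_y=\sigma_y=1$. In
that case $(b_y-1)u\equiv\rho_y-\tau\ge0$, so the large slice contributes at least
$\tau-\rho_y$ to $D_{A_y}(u)$. The one-run slice contributes $1-u=1/2-\tau$. The total
is at least $1/2-\rho_y$, as required.

Let $u=1/2-\tau$. Now $b_yu\equiv-(\epsilon_y/2+\rho_y)$, and \eqref{eq:phase} gives
the second inequality unless $\epsilon_y=1$ and $\sigma_y=-1$. In that case
$(b_y-1)u\equiv-(\rho_y-\tau)$, so the large slice contributes at most $\rho_y-\tau$.
The one-run slice contributes $-u=\tau-1/2$. The total is at most $\rho_y-1/2$, and
\eqref{eq:claim} is proved.

Sum the first inequality of \eqref{eq:claim} over $y$ if $W>0$, and the second if
$W<0$. The discrepancy of the whole design is at least
\[
\frac{|W|}2-\sum_y\rho_y\ \ge\ \frac{s^{1/2}}4-\frac{s^{1/2}}8=\frac{s^{1/2}}8 .
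\]
Finally, $n\le2sM^J$, so $\log_2n\le J^2/2+O(J\log J)$, whereas
$\log_2(s^{1/2}/8)\ge J/2-4$. Since $0.7<2^{-1/2}$, the last assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:two}]
With probability one the entries are distinct irrational numbers in $(0,1)$, and
Step~4 preserves this. Fix a slice $A$ of either partition, of size $d$, and condition
on the column at the start of a round. Let $N(u)$ and $N'(u)$ count the entries of $A$
in $(0,u]$ before and after the round, and let $D_A$ and $D'_A$ be the corresponding
deviations.

By Steps 2 and 3, among the $q$ runs of $A$ with the smallest entries, the number with
a given sign is $\lfloor q/2\rfloor$ or $\lceil q/2\rceil$, and its expectation is
$q/2$. Let $u$ be a multiple of $1/d$ in $[0,1]$, and put $u^*=2\min(u,1-u)$. Then
$du^*$ is an even integer, and $\delta=D_A(u^*)=N(u^*)-du^*$ is an integer.

If $u\le1/2$, then $N'(u)$ is the number of plus signs among the first $N(u^*)$ runs of
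$A$, and $D'_A(u)=N'(u)-du^*/2$. If $u>1/2$, then $d-N'(u)$ is the number of minus signs
among these runs, and $-D'_A(u)=d-N'(u)-du^*/2$. So $D'_A(u)$ in the first case, and
$-D'_A(u)$ in the second, takes values in
$\{\lfloor\delta/2\rfloor,\lceil\delta/2\rceil\}$ and has mean $\delta/2$. These values
never have opposite signs. Hence
\[
E|D'_A(u)|=|D_A(u^*)|/2 .
\]

Since $u^*$ is again a multiple of $1/d$, the maximum over $j$ of the unconditional
expectation $E|D_A(j/d)|$ is at least halved in each round. After Step~1 it is at most
$d^{1/2}/2\le n^{1/2}/2$, by the formula for the binomial variance. As $D_A(j/d)$ is an
integer, after $r$ rounds it is nonzero with probability at most $n^{1/2}2^{-r-1}$.
The two partitions have fewer than $2n$ pairs $(A,j)$ with $0<j<|A|$, and a union bound
completes the proof.
\end{proof}

\end{document}
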